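# Missed loops, normalizers, and the accuracy of clustered belief propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) can be improved by running it on clusters of nodes. Yedidia, Freeman and Weiss found that this reproduces some Kikuchi approximations, and they attached "normalizers" to the messages to obtain others. We ask whether larger or better chosen clusters can do the work of the normalizers.

We show that they cannot. For the ferromagnetic Ising model on the $d$-dimensional lattice, at any positive coupling, every cluster graph with at most $w$ nodes per cluster makes a free energy error of at least $c\,w^{-2/(d-1)}$ per node. The exponent is optimal throughout the high-temperature phase. In that phase, on the square lattice, normalizers reduce the error from $w^{-2}$ to $e^{-\gamma w}$.

On some graphs of bounded degree, clustering fails altogether. The error per node stays bounded away from zero even when each cluster may hold a fixed fraction of the whole graph.

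## 1 Introduction

When BP is inaccurate, a standard remedy is to group nodes into clusters and pass the same kind of messages between the clusters. This idea underlies junction graphs [2], join-graph propagation [13] and block BP [10]. Large enough clusters give the junction tree algorithm, which is exact.

Yedidia, Freeman and Weiss [23, section 5] noticed an obstacle on the $3\times3$ grid. If the four squares are joined in a ring, evidence about the central node circulates forever. They described two ways out. One removes the central node from one square and keeps ordinary BP. The other keeps all four squares and changes the algorithm by adding a normalizer.

On a large network the first way leaves a great deal of freedom. Clusters may be large, irregular or disconnected, and they may be linked in any pattern. This paper determines what that freedom is worth. We show that each short loop of the model that winds around a cycle of the cluster graph costs a fixed amount of free energy. We then find how few such loops a cluster graph can have. This gives the optimal accuracy of clustered BP on lattices, and shows that normalizers can be exponentially more effective than larger clusters.

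## 2 Every missed loop raises the Bethe free energy

Let $G$ be a finite simple graph with $N$ nodes and degrees at most $\Delta$. We consider the Ising model

$$P(x)=\frac1Z e^{-E(x)},\qquad E(x)=-J\sum_{ij}x_ix_j-\sum_i h_ix_i,\qquad x_i=\pm1, \tag{1}$$

with $J>0$ and $|h_i|\le h$. The fields may have either sign. The letters $c,C,\gamma$ denote positive constants that may change from line to line. They may depend on $J,h,\Delta$, but never on $N$ or on the clusters.

A *cluster graph* $G^c$ is a finite graph whose vertices $a$ carry clusters $r_a$ of nodes, and whose links $e=aa'$ carry separators $s_e\subseteq r_a\cap r_{a'}$. Each term of $E$ is assigned to a cluster that contains its nodes, so that $E=\sum_aE_a$. For each node $i$, the clusters and links containing $i$ must form a nonempty connected subgraph $T_i$. The *width* $w$ is the size of the largest cluster.

Beliefs $b_a$ on the clusters are *consistent* if the two ends of each link $e$ have the same marginal $b_e$ on $s_e$. The fixed points of BP on $G^c$ give consistent beliefs, and the positive ones are the stationary points of

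$$F_c(b)=\sum_a\big(\langle E_a\rangle_{b_a}-H(b_a)\big)+\sum_eH(b_e), \tag{2}$$

where $H$ is entropy [2, 23]. The exact free energy is $-\ln Z$, so we define the *error* to be

$$D=\min_bF_c(b)+\ln Z, \tag{3}$$

with the minimum taken over consistent beliefs. A lower bound on $D$ applies to every fixed point.

If every $T_i$ is a tree, $G^c$ is a *junction graph*. Any cluster graph becomes one if we erase each $i$ from the separators outside a spanning tree of $T_i$. This preserves the width and the consistency of beliefs, and it cannot increase (2). Lower bounds in terms of width therefore need only be proved for junction graphs.

A junction graph turns walks in $G$ into walks in $G^c$. Choose a cluster $a_i$ in each $T_i$. The image of an edge $ij$ runs from $a_i$ within $T_i$ to the cluster that holds the term $x_ix_j$, and then within $T_j$ to $a_j$. We say that a loop (a simple cycle) of $G$ is *missed* if its image is not contractible in $G^c$. Since the $T_i$ are trees, this does not depend on the choice of the $a_i$.

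For example, the junction graph in figure 5c of [23] misses the square from which the central node was removed. A junction tree misses nothing, although its loops may be far larger than its clusters.

**Claim 1:** If a junction graph misses $k$ node-disjoint loops of length at most $\ell$, then

$$D\ \ge\ \frac{\kappa k}{2},\qquad\text{where}\quad \kappa=\left(\frac{1-e^{-4J}}{(1+e^{2\Delta J+2h})^2}\right)^{\ell}. \tag{4}$$

**Proof:** We bound $F_c$ using covers, show that opening a loop in a double cover lowers the partition function, and then open all the missed loops.

*Covers.* Take an $M$-fold covering graph of $G^c$, not necessarily connected. Above $T_i$ lie $M$ disjoint copies of $T_i$, which we regard as $M$ copies of node $i$. A cluster above $a$ lies in exactly one copy of each $i\in r_a$, and we give it the energy $E_a$ in those variables. This defines an Ising model on an $M$-fold cover $\tilde G$ of $G$, with the cover of $G^c$ as its junction graph. A lift of a loop closes up in $\tilde G$ exactly when the corresponding lift of its image closes up.

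We use two published results. Vontobel's theorem [20], applied with clusters as function nodes and separators as edge variables, states that

$$e^{-\min F_c}=\limsup_{M\to\infty}\big(\operatorname{avg}Z(\tilde G)\big)^{1/M}. \tag{5}$$

The average is over the covers obtained by choosing a permutation of $M$ sheets on each link. Ruozzi's theorem [15] states that $Z(\tilde G)\le Z^M$ for every cover of a ferromagnet with arbitrary fields.

Together these give $F_c(b)\ge-\ln Z$ for every junction graph. Applying this inequality to a cover, with the beliefs copied to each sheet, we obtain

$$F_c(b)\ge-\frac1M\ln Z(\tilde G) \tag{6}$$

for every consistent $b$ and every finite cover of $G^c$.

*One double cover.* Describe a double cover of $G$ by signs $\epsilon_{ij}$, equal to $-1$ where the sheets cross. Call a loop *odd* if its signs multiply to $-1$. These are the loops whose lifts do not close. For spins $x,x'$ on the two sheets, put $\sigma=(x+x')/2$ and $\tau=(x-x')/2$. Their weight is

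$$\exp\Big(2J\sum_{ij}(\sigma_i\sigma_j+\epsilon_{ij}\tau_i\tau_j)+2\sum_ih_i\sigma_i\Big).$$

Fix $\sigma$. Then $\tau$ is $\pm1$ on $U=\{i:\sigma_i=0\}$ and zero elsewhere. For each edge within $U$, write

$$e^{2J\epsilon_{ij}\tau_i\tau_j}=e^{-2J}\big(1+(e^{4J}-1)\,\mathbf 1[\tau_i\tau_j=\epsilon_{ij}]\big),$$

and expand the product as a sum over edge sets $\omega$. If $\omega$ contains an odd loop, no $\tau$ satisfies its constraints. Otherwise the number of solutions is the same as for $\epsilon\equiv1$, where the partition function is $Z^2$. Hence

$$Z(\tilde G)/Z^2=\Pr(\omega\text{ contains no odd loop}). \tag{7}$$

Here $x,x'$ are independent samples from $P$, and each edge with $\tau_i\tau_j=1$ is put in $\omega$ by an independent coin of probability $1-e^{-4J}$.

Condition on all spins and coins off a given loop of length at most $\ell$. Any spin takes either value with conditional probability at least $(1+e^{2\Delta J+2h})^{-1}$. So with probability at least $\kappa$ we have $x=1$ and $x'=-1$ along the loop and all its coins succeed, which puts the loop in $\omega$. If there are $k'$ node-disjoint odd loops of length at most $\ell$, then (7) is at most $(1-\kappa)^{k'}$. Thus

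$$\ln Z(\tilde G)\le2\ln Z-\kappa k'. \tag{8}$$

*A tower of double covers.* There is a sequence $G^c=G^c_0,G^c_1,\dots$ of successive double covers whose girth tends to infinity. Indeed, if the girth is $g$, a random double cover has on average as many $g$-cycles as its base, while the trivial cover has twice as many. Some cover therefore has fewer, and we repeat.

Let $G_p$ be the corresponding covers of $G$. Let $k_p$ count the loops of $G_p$ that project bijectively onto one of our $k$ loops. They are node-disjoint, and exactly $k_p-k_{p+1}/2$ of them are odd in the next cover. Applying (8) to $G_p$ gives

$$\frac{\ln Z(G_{p+1})}{2^{p+1}}\le\frac{\ln Z(G_p)}{2^p}-\frac\kappa2\Big(\frac{k_p}{2^p}-\frac{k_{p+1}}{2^{p+1}}\Big). \tag{9}$$

A closed lift of a noncontractible walk contains a cycle no longer than that walk. Hence $k_p=0$ for large $p$. Summing (9) and using (6) proves the claim. □

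## 3 Small clusters must miss loops

Say that a set of nodes *splits* a graph $Q$ if each component left after its removal has at most half the nodes of $Q$.

**Claim 2:** Fix a junction graph of width $w$ and a subgraph $Q$ of $G$. If deleting $q$ edges from $Q$ leaves no missed loop, then some set of at most $w+q$ nodes splits $Q$.

**Proof:** We may take $G^c$ to be connected, by adding links with empty separators. Its universal cover is a tree, and is a junction tree for a possibly infinite cover $\tilde G$ of $G$.

Let $Q'$ be $Q$ without the deleted edges. Every loop of $Q'$ lifts to closed loops, so $\tilde G$ contains a copy of $Q'$. Restricting the clusters to this copy gives a tree decomposition of $Q'$ with bags of size at most $w$. Add one endpoint of each deleted edge to every bag. The result is a tree decomposition of $Q$, and in any tree decomposition some bag splits the graph. □

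### 3.1 Special case: hypercubic lattices

By *the lattice* we mean the nearest-neighbor graph on $\{1,\dots,L\}^d$, with $d\ge2$ and $N=L^d$. Its loops of length four are *plaquettes*.

**Claim 3:** Let $2d+2\le w\le L^{d-1}/(4d)$. Every junction graph of width at most $w$ for the lattice misses at least $cNw^{-2/(d-1)}$ plaquettes. Some such junction graph misses at most $CNw^{-2/(d-1)}$.

**Proof:** Let $Q$ be a subcube of side $n$ containing $m_Q$ missed plaquettes. For $z,v\in Q$, let $\pi(z,v)$ be the shortest path from $z$ to $v$ that changes the coordinates in the order $1,\dots,d$.

Fix $z$. To an edge from $v$ to $v+e_\alpha$, associate the closed walk that follows $\pi(z,v)$, crosses the edge, and returns along $\pi(z,v+e_\alpha)$. Apart from backtracking, this walk bounds a ladder of plaquettes, spanned by $e_\alpha$ and the steps of $\pi(z,v)$ in directions $\beta>\alpha$. Delete the edge if its ladder contains a missed plaquette. The walk associated with each remaining edge has a contractible image. Any remaining loop is, up to conjugation and backtracking, a product of these walks and their reverses, so it is not missed.

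Consider a plaquette with lowest corner $u$ and directions $\alpha<\beta$. It lies in the ladder for $(z,v)$ only if $v$ agrees with $u$ before coordinate $\beta$ and $z$ agrees with $u$ after coordinate $\beta$. There are $n^{d+1}$ such pairs. Averaging over the $n^d$ choices of $z$, we find one for which at most $nm_Q$ edges are deleted.

By claim 2, a set $S$ of at most $w+nm_Q$ nodes splits $Q$. At least half of the $n^{2d}$ paths $\pi(z,v)$ meet $S$. By the same count as before, each node lies on at most $dn^{d+1}$ of them. Therefore

$$w+nm_Q\ge\frac{n^{d-1}}{2d}. \tag{10}$$

Take $n=\lceil(4dw)^{1/(d-1)}\rceil\le L$. Then $m_Q\ge n^{d-2}/(4d)$. The lattice contains at least $N/(2n)^d$ disjoint subcubes of side $n$, so at least $cN/n^2$ plaquettes are missed.

For the second statement, cut the lattice into blocks of side $n$, allowing smaller blocks at the boundary. For each block $B$, form the cluster $B^+$ consisting of $B$ and the lattice nodes $i+e_\alpha$ with $i\in B$. Assign to it the fields in $B$ and the edges $(i,i+e_\alpha)$ with $i\in B$. If $B'$ is the next block in some positive direction, link their clusters by the separator $B^+\cap B'$.

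Each $T_i$ is a star, and the image of a walk is the sequence of blocks it visits. A plaquette is therefore missed exactly when it meets four blocks. There are at most $\binom d2N/n^2$ such plaquettes.

It remains to reduce the width. At most $2dn^{d-1}$ nodes of $B^+$ lie in its separators. Replace $B^+$ by a path of clusters, each consisting of all these nodes and two consecutive layers of $B$ (or its only layer). Link successive clusters by their intersections, attach the old links to the first cluster, and give each energy term of $B^+$ to a new cluster that contains it.

This is a junction graph of width at most $(2d+2)n^{d-1}$. Contracting the paths restores the old one, so the same loops are missed. Take $n=\lfloor(w/(2d+2))^{1/(d-1)}\rfloor$. □

### 3.2 Special case: high-dimensional expanders

On lattices, the fraction of missed plaquettes can be made small. On other graphs no comparable improvement is possible.

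**Claim 4:** There are a constant $c_0>0$ and arbitrarily large graphs of bounded degree with the following property. For every $J>0$ and every $h$, every cluster graph of width at most $c_0N$ has $D\ge cN$.

**Proof:** Take the three-dimensional Ramanujan complexes $X$ of Lubotzky, Samuels and Vishne [12] over a fixed, sufficiently large finite field. Let $G$ be the graph of vertices and edges of $X$. It is connected and has bounded degree. We need three known properties, with constants $\delta,K>0$ independent of $X$.

1. $G$ is an expander [12], so any set that splits it has at least $\delta N$ nodes.
2. $H^1(X;\mathbb R)=0$, by Garland's theorem [8].
3. Label the directed edges by elements $g_{ij}=g_{ji}^{-1}$ of any group. If the product around all but $m$ triangles is the identity, then relabeling at most $Km$ edges makes it the identity around every triangle. This is the case $k=1$ of Dikstein and Dinur [5, Theorem 1.1]. Their weights are uniform up to constant factors because the degree is bounded.

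Consider a connected junction graph that misses $m$ triangles. Contracting a spanning tree of $G^c$ turns the images of edges into labels $g_{ij}$ in the free group $\pi_1(G^c)$. A loop is missed exactly when its product is nontrivial.

After the relabeling in property 3, the labels define a homomorphism from $\pi_1(X)$ to this free group. Its image is free. If the image were nontrivial it would map onto $\mathbb Z$, contradicting property 2. Thus no loop that avoids the relabeled edges is missed.

Claim 2 now gives $w+Km\ge\delta N$. For $w\le\delta N/2$, at least $\delta N/(2K)$ triangles are missed. Since the degree is bounded, we can select a fixed fraction of them that are node-disjoint, and apply claim 1. □

## 4 The optimal accuracy of clustered BP on lattices

Let $J_c$ be the critical coupling of the zero-field model on $\mathbb Z^d$, and measure distance in the maximum norm. Ding, Song and Sun [6, Theorem 1.1 and Corollary 1.6] proved that the influence of a boundary is largest at zero field. With Griffiths' inequalities and exponential decay at zero field [1], this gives the following statement.

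**Mixing:** Let $J<J_c$. Consider an Ising model on a finite subset of $\mathbb Z^d$, with coupling in $[0,J]$ and fields in $[-\infty,\infty]$. Changing the fields at distance at least $\rho$ from $i$ changes $\langle x_i\rangle$ by at most $Ce^{-\gamma\rho}$. The constants depend only on $J$ and $d$.

An infinite field fixes a spin. By conditioning on $x_i$, we see that the same bound holds for $\langle x_ix_j\rangle$ when $j$ is a neighbor of $i$.

**Claim 5:** If a junction graph for the lattice misses $m$ plaquettes, then $D\ge cm$. If $J<J_c$, then also $D\le Cm$.

**Proof:** Among the missed plaquettes we can choose at least $m/(8d^2)$ that are node-disjoint. Claim 1 gives the lower bound.

By the ladder argument of claim 3, a box with no missed plaquette has no missed loop. Such a box lifts to disjoint copies of itself in every cover $\tilde G$ in (5). In particular $D=0$ if $m=0$.

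Otherwise, let $\rho_i$ be the largest radius for which the box of lattice nodes around $i$ contains no missed plaquette. Conditioning on the spins outside this box changes only the fields at distance $\rho_i$ from $i$. The same is true for each copy of the box in $\tilde G$. By mixing, every copy of an edge $ij$ satisfies

$$\big|\langle x_ix_j\rangle_{\tilde G}-\langle x_ix_j\rangle_G\big|\le Ce^{-\gamma\rho_i} \tag{11}$$

at every coupling in $[0,J]$.

There is a missed plaquette within distance $\rho_i+1$ of $i$. So at most $Cm(\rho+1)^d$ nodes have $\rho_i=\rho$, and the sum of (11) over the edges of $G$ is at most $Cm$.

The derivative of $\ln Z$ in the coupling is $\sum_{ij}\langle x_ix_j\rangle$, and $Z(\tilde G)=Z^M$ at coupling zero. Integrating gives $|M^{-1}\ln Z(\tilde G)-\ln Z|\le Cm$ for every cover. Equation (5) then gives $D\le Cm$. □

For non-overlapping blocks of side $n<L$ and $J<J_c$, the error per node is thus of order $n^{-2}$. It is governed by the places where four blocks meet. Our main result says that no arrangement of clusters improves on the refined blocks of claim 3 by more than a constant factor.

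**Claim 6:** Let $2d+2\le w\le L^{d-1}/(4d)$, and let $D^*(w)$ be the infimum of $D$ over all cluster graphs of width at most $w$ for the lattice. Then

$$c\,w^{-2/(d-1)}\ \le\ \frac{D^*(w)}N\ \le\ C\,w^{-2/(d-1)}. \tag{12}$$

The lower bound holds for every $J>0$, and the upper bound for every $J<J_c$.

**Proof:** Reduce to junction graphs as in section 2, and combine claims 3 and 5. □

### 4.1 Errors in the beliefs

The error is also present in the marginals. First, the one-node beliefs are overconfident on average.

**Corollary 1:** Fix $J>0$ and a cluster graph as in claim 6. For each uniform field $h\ge0$, let $b$ minimize $F_c$. Then, with $c$ depending only on $J$ and $d$,

$$\int_0^\infty\frac1N\sum_i\big(\langle x_i\rangle_b-\langle x_i\rangle_P\big)\,dh\ \ge\ c\,w^{-2/(d-1)}.$$

**Proof:** The function $-\min F_c$ is convex in $h$, with subgradient $\sum_i\langle x_i\rangle_b$. Hence the integrand is $-D'(h)/N$ almost everywhere. Beliefs concentrated on $x\equiv1$ show that $0\le D(h)\le-\ln P(x\equiv1)$, which tends to zero as $h\to\infty$. The integral is therefore $D(0)/N$. □

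At weak coupling we can give the leading term of the error at any positive fixed point.

**Corollary 2:** Let the fields be zero and let $J$ be sufficiently small, depending only on $d$. If a junction graph for the lattice misses $m$ plaquettes, every positive BP fixed point satisfies

$$\sum_{ij}\big(\langle x_ix_j\rangle_P-\langle x_ix_j\rangle_b\big)=\big(4J^3+O(J^4)\big)\,m,$$

where the implied constant depends only on $d$.

**Proof:** We unwrap the fixed point as in [22]. On each finite subtree of the universal cover of $G^c$, multiply the cluster potentials by the incoming messages and normalize. The BP equations make these distributions consistent. They define a Gibbs measure on the lifted model $\tilde G$, whose cluster marginals are the beliefs.

Both $G$ and $\tilde G$ are bipartite with degrees at most $2d$. For small $J$, each has a unique Gibbs measure, given by the uniformly convergent high-temperature expansion. In either graph,

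$$\langle x_ix_j\rangle=\tanh J+\nu_{ij}J^3+O(J^4),$$

where $\nu_{ij}$ counts the four-cycles through $ij$. A plaquette closes up in $\tilde G$ exactly when it is not missed. The error at $ij$ is therefore $m_{ij}J^3+O(J^4)$, where $m_{ij}$ counts the missed plaquettes through $ij$.

Use this estimate for the $O(m)$ edges with $\rho_i\le5$, noting that $\sum_{ij}m_{ij}=4m$. For the other edges $m_{ij}=0$, and Dobrushin's comparison bound gives (11) with right side $C(CJ)^{\rho_i-1}$. These terms sum to $O(mJ^4)$. □

## 5 Normalized clustered BP is exponentially accurate

A *normalizer* [23, section 5.1] on a link $e$ is specified by a subset $t_e\subseteq s_e$. If $\mu^0$ and $\bar\mu^0$ are the two messages that ordinary BP would send along $e$, it multiplies both by

$$\Big(\sum_{x_{s_e\setminus t_e}}\mu^0\bar\mu^0\Big)^{-1/2}. \tag{13}$$

Take $d=2$ and $2\le n<L$, and define windows of rows $W_y=\{y,\dots,y+n-1\}$. As clusters use all rectangles $\{k-1,k\}\times W_y$ in the lattice. Link two clusters by their intersection when they differ by a unit shift.

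This cluster graph is a grid. Around each of its faces, a set $\{k\}\times(W_y\cap W_{y+1})$ circulates like the central node of the $3\times3$ example. We put a normalizer for that set on the link with separator $\{k\}\times W_y$.

For a set $I$ of one column or two adjacent columns, let

$$S_I=\sum_yH(b_{I\times W_y})-\sum_yH(b_{I\times(W_y\cap W_{y+1})}).$$

The Kikuchi free energy of these clusters is

$$F_K(b)=F_c(b)-\sum_eH(b_{t_e})=\langle E\rangle_b-\sum_{k=2}^LS_{\{k-1,k\}}+\sum_{k=2}^{L-1}S_{\{k\}}, \tag{14}$$

where $t_e$ is empty on links without a normalizer.

**Claim 7:** Let $J<J_c$. This normalized algorithm, of width $2n$, has a fixed point whose beliefs minimize $F_K$ and satisfy $|F_K(b)+\ln Z|\le CNe^{-\gamma n}$.

**Proof:** Write $X_k$ for the spins in column $k$. By the chain rule, $S_I$ is the largest entropy of a distribution on the strip $I$ with the given window marginals. It is attained by the Markov chain of order $n-1$ along the strip.

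*Upper bound.* Take the exact marginals as beliefs. Then $S_{\{k-1,k\}}\ge H(X_{k-1},X_k)$. The difference $S_{\{k\}}-H(X_k)$ is a sum of at most $L$ terms. Each compares the entropy of a spin given the previous $n-1$ spins in its column with its entropy given all previous spins in that column. By mixing and the Hölder continuity of the binary entropy, each term is at most $Ce^{-\gamma n}$.

The columns form a Markov chain under $P$, so

$$H(P)=\sum_{k=2}^LH(X_{k-1},X_k)-\sum_{k=2}^{L-1}H(X_k).$$

It follows that $\min F_K\le-\ln Z+CNe^{-\gamma n}$.

*Lower bound.* Given consistent beliefs, let $Q_k$ be their Markov extension on columns $k-1,k$. Its marginal on column $k-1$ has entropy at most $S_{\{k-1\}}$. Therefore

$$F_K(b)\ge\langle E\rangle_b-H(Q_2)-\sum_{k=3}^LH_{Q_k}(X_k\mid X_{k-1}).$$

Let $E_2$ collect the terms within the first two columns. For $k\ge3$, let $E_k$ collect those within column $k$ and those joining it to column $k-1$. Let $R_k(X_k)$ be the sum of $e^{-E_{k+1}-\dots-E_L}$ over all later columns, with $R_L=1$. Then

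$$P(X_1,X_2)=e^{-E_2}R_2/Z,\qquad P(X_k\mid X_{k-1})=e^{-E_k}R_k/R_{k-1}.$$

Bounding each entropy by its cross-entropy with $P$ gives

$$F_K(b)\ge-\ln Z+\sum_{k=2}^{L-1}\big(\langle\ln R_k\rangle_{Q_k}-\langle\ln R_k\rangle_{Q_{k+1}}\big). \tag{15}$$

Now change column $k$ from all ones to $(x_1,\dots,x_L)$, one spin at a time. Step $y$ changes $\ln R_k$ by $\ln\langle e^{J(x_y-1)\xi_y}\rangle$. Here $\xi_y$ is the spin at $(k+1,y)$, and the average is taken with column $k$ fixed to $(x_1,\dots,x_{y-1},1,\dots,1)$.

By mixing, resetting $x_1,\dots,x_{y-n}$ to one changes this increment by at most $Ce^{-\gamma n}$. So $\ln R_k$ is uniformly within $CLe^{-\gamma n}$ of a sum of functions of single windows. Since $Q_k$ and $Q_{k+1}$ agree on every window of column $k$, (15) gives $F_K(b)\ge-\ln Z-CNe^{-\gamma n}$.

*The minimum is positive.* Let $b$ be a minimum. Call an assignment of spins to part of a cluster *null* if $b$ gives it probability zero. Suppose null assignments exist. Order the nodes column by column, and let $v$ be the last node that occurs in a minimal null assignment. Obtain consistent beliefs $b'$ from $b$ by replacing $x_v$ with an independent fair coin.

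Along $(1-\theta)b+\theta b'$, the free energy changes by

$$-A\,\theta\ln(1/\theta)+O(\theta),\qquad A=\sum_rc_rp_r.$$

Here $r$ runs over the regions in (14), $c_r=\pm1$ is the coefficient of $-H(b_r)$, and $p_r$ is the $b'$-probability that $x_r$ is null. The number $p_r$ is nondecreasing in $r$ and vanishes if $v\notin r$. It is unchanged when nodes after $v$ are dropped from $r$.

If $v$ lies in an interior column $k$, the terms for $\{k,k+1\}$ and $\{k\}$ therefore cancel. In every case just one pair of columns $I$ contributes, and

$$A=\sum_yp_{I\times W_y}-\sum_yp_{I\times(W_y\cap W_{y+1})}\ge\max_yp_{I\times W_y}.$$

For the inequality, match each intersection with whichever of its two windows is farther from the maximizing one. A minimal null assignment containing $v$ lies in some $I\times W_y$ and has positive probability under $b'$. Thus $A>0$, contradicting minimality.

*The minimum is a fixed point.* A positive minimum is a stationary point. As in claim 4 of [23], let $\ln\mu_{ea}$ be the Lagrange multiplier for the constraint that $b_a$ marginalizes to $b_e$. Stationarity gives

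$$b_a\propto e^{-E_a}\prod_{e\ni a}\mu_{ea},\qquad \mu_{ea}\mu_{ea'}\propto b_e/b_{t_e}.$$

Ordinary BP would send from $a$ the message $b_e/\mu_{ea}\propto b_{t_e}\mu_{ea'}$. The factor (13) is then proportional to $1/b_{t_e}$, so the normalized message is $\mu_{ea'}$, as required. □

## 6 Implications

Suppose we want error $\varepsilon$ per node on a large square lattice with $J<J_c$. By claim 6, ordinary clustered BP needs clusters of order $\varepsilon^{-1/2}$ nodes, and so belief tables with $\exp(c\,\varepsilon^{-1/2})$ entries. By claim 7, tables of size polynomial in $1/\varepsilon$ suffice once normalizers are allowed. On the graphs of claim 4, the tables must have size exponential in $N$ before the error per node can fall below a fixed constant. These limits are specific to the method, since the partition function of a zero-field ferromagnet can be approximated in randomized polynomial time [11].

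The closest earlier result is Ruozzi's inequality [15], which together with [20] gives the sign of $D$. For BP without clustering, the loop series gives the sign and explicit corrections for a class of attractive models [18]. Recent work controls cluster expansions around BP fixed points [14], and [19] surveys these together with block and Kikuchi methods. The benefit of larger clusters has been studied experimentally [10, 13]. We know of no earlier result giving the optimal error over all cluster graphs of a given width.

Several of our tools are borrowed. Double covers were used to study the Bethe approximation in [21], and (7) uses the Edwards–Sokal coupling [7]. Towers of double covers come from Csikvári's work on matchings [3], where the girth argument is credited to Linial. The relation between graph decompositions and tree decompositions of covers is developed in [4]. The averaging in claim 3 is Gromov's method of random cones [9]. Claim 7, included for comparison, builds on Schlijper's convergence theory for clusters that grow in one direction [16, 17].

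Our results concern free energies and fixed points, and we have not proved that either iteration converges. We have not shown that the upper bound in (12) holds for $J\ge J_c$. The lower bounds use ferromagnetic couplings to prevent cancellation between loops. Claims 2 and 3 do not involve the couplings, but the cost of a missed loop in a spin glass remains open.
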